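# Worst-Case Complexity of HS-PRP-Type Conjugate Gradient Methods on Functions with Bounded Gradient Turning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case complexity of several unrestarted nonlinear conjugate gradient (CG) methods with Wolfe–Powell steps and sufficient descent. The objective is bounded below and has an $L$-Lipschitz gradient whose direction turns by at most $T$ along any line. Polynomials of degree $d\ge1$ have $T\le\pi(d-1)$, and $T$ is finite for every differentiable semialgebraic function. Let $A=L\Delta/\varepsilon^2$, where $\Delta$ bounds the initial optimality gap. For large $T$, and $A$ large in terms of $T$, the worst-case number of iterations needed to reach $\|\nabla f\|\le\varepsilon$ is $\Theta(T^2A)$ for the Dai–Wen method DPRP, $e^{\Theta(T)}A$ for the hybrid method hHPR and the Wei–Yao–Liu method, and $A^{\Theta(T)}$ for PRP+, HS+ and LS+. Thus the hybrid keeps the order $\varepsilon^{-2}$ of steepest descent for every finite $T$, while the exponent of its classical parents is unbounded in $T$. No formula consistent with linear CG improves on $T^2A$. The upper bounds involve neither the dimension nor the size of the level set. The lower bounds hold when each step is the first local minimizer along its ray, on coercive semialgebraic functions whose dimension and level sets grow with $A$.

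## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A CG method for minimizing $f$ generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$

where $g_k=g(x_k)$. We write $f_k=f(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. The weak Wolfe–Powell (WWP) line search requires, for fixed $0<\delta<\sigma<1$,

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{2}$$

The sufficient descent condition is

$$g_k^Td_k\le-M\|g_k\|^2,\qquad 0<M\le1.\tag{3}$$

Four classical parameters (see [2]) are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\quad\beta_k^{\rm PRP}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\quad\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\quad\beta_k^{\rm LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}}.$$

The positive parts of the last three define PRP+, HS+ and LS+. Let $\theta_k\in[0,\pi]$ be the angle between $g_{k-1}$ and $g_k$. Wei, Yao and Liu [3] introduced $\beta_k^{\rm WYL}=(1-\cos\theta_k)\beta_k^{\rm FR}$. Dai and Wen [4] and then Wu, Zhu and Yin [1] proposed

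$$\beta_k^{\rm DPRP}=\frac{\|g_k\|^2(1-|\cos\theta_k|)}{\|g_{k-1}\|^2+\mu|g_k^Td_{k-1}|},\qquad\beta_k^{\rm hHPR}=\min\left\{|\beta_k^{\rm HS}|,\ \frac{\|g_k\|^2(1-\cos\theta_k)}{\|g_{k-1}\|^2+\gamma|g_k^Td_{k-1}|}\right\},\tag{4}$$

with $\mu>1$ and $\gamma>2$. We take the second numerator in the signed form used in the analysis of [1, (15) and (24)].

It is proved in [1] that hHPR satisfies $\liminf\|g_k\|=0$ when the gradient is Lipschitz and the level set is bounded. The proof uses the theorem of Gilbert and Nocedal [5], which gives the same conclusion for PRP+ and HS+ under (2) and (3). That theory supplies no rate, so it cannot say whether the hybrid is better than the methods it is built from.

The bounded level set cannot simply be dropped for PRP-type methods [6]. Diao [7] recently gave a smooth function, bounded below and with Lipschitz gradient, on which HS has $\|g_k\|\equiv1$. Bounds of order $\varepsilon^{-2}$ on nonconvex functions are known for CG methods with added restart tests [8, 9]. Worst-case rates for PRP and FR on strongly convex functions are studied in [10]. We know of no earlier result that separates the nonconvex complexity orders of the formulas above.

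We obtain such a separation by measuring the total angle $T$ through which the gradient can turn along a line. With $A=L\Delta/\varepsilon^2$, Theorems 1 and 2 give the following orders under (2), (3) and Assumption 1, for large $T$ and for $A$ large in terms of $T$.

| Method | Worst-case number of iterations |
|---|---|
| DPRP | $\Theta(T^2A)$ |
| hHPR, WYL | $e^{\Theta(T)}A$ |
| PRP+, HS+, LS+ | $A^{\Theta(T)}$ |

The upper bounds hold for all $T$ and $A$. They rest on the following observation. While a method with $\beta_k\ge0$ makes little progress, its iterates stay so close to a line that their gradients almost equal gradients on that line. Most of the angles $\theta_k$ are then small, and the factors $1-\cos\theta_k$ erase the old direction. The three rows differ in how much a single large angle can amplify that direction.

Section 2 describes the methods. Section 3 proves the upper bounds, and Section 4 constructs the matching examples.

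## 2. The Algorithm

**Algorithm 1.** Given $x_1$ and $\varepsilon\ge0$, perform (1) with stepsizes satisfying (2) and directions satisfying (3). Stop as soon as $\|g_k\|\le\varepsilon$.

For a constant $B\ge1$, we consider three classes of parameters:

- (I) $0\le\beta_k\le\min\{\beta_k^{\rm FR},\beta_k^{\rm WYL}\}$;
- (II) $0\le\beta_k\le B\beta_k^{\rm WYL}$;
- (III) $0\le\beta_k\le B\max\{\beta_k^{\rm PRP},0\}$.

DPRP belongs to (I). WYL and hHPR belong to (II) with $B=1$. By (2) and (3), PRP+, HS+ and LS+ belong to (III) with $B=1/((1-\sigma)M)$.

The formulas (4) bound $\beta_k|g_k^Td_{k-1}|$ by $\|g_k\|^2/\mu$ and $2\|g_k\|^2/\gamma$, respectively. For them, (3) is therefore automatic, with $M=1-1/\mu$ and $M=1-2/\gamma$ [4, 1]. For the other formulas, (3) is a hypothesis on the line search, as in [5].

Put

$$p_k=\frac{d_k}{\|g_k\|^2},\qquad c_k=\frac{\beta_k}{\beta_k^{\rm FR}},\qquad a_k=\alpha_k\|g_k\|^2.$$

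Then (1) becomes

$$x_{k+1}=x_k+a_kp_k,\qquad p_k=c_kp_{k-1}-\frac{g_k}{\|g_k\|^2}.\tag{5}$$

For $j\le k$, define

$$\Pi_{j,k}=c_{j+1}\cdots c_k,\qquad S_{j,k}=\sum_{i=j+1}^k\Pi_{i,k},$$

with empty products equal to one. If $\|g_i\|\ge\epsilon>0$ for $j<i\le k$, iterating (5) gives

$$\|p_k-\Pi_{j,k}p_j\|\le S_{j,k}/\epsilon.\tag{6}$$

## 3. Convergence

**Definition 1.** The function $f$ has *turning at most $T$* on $U\subset\mathbb R^n$ if

$$\sum_{i=1}^N\angle\big(g(z_{i-1}),g(z_i)\big)\le T$$

for all noncritical points $z_i=x+t_id\in U$ with $t_0\le\dots\le t_N$, where $x$, $d$ and $N$ are arbitrary.

**Assumption 1.** Let $\Omega=\{x:f(x)\le f(x_1)\}$.

- (i) $f(x_1)-\inf f\le\Delta<\infty$.
- (ii) $g$ is $L$-Lipschitz on a set $U$ that contains, for every $x\in\Omega$, the closed ball with center $x$ and radius $\|g(x)\|/L$.
- (iii) $f$ has turning at most $T<\infty$ on $U$.

Part (ii) holds if $g$ is globally Lipschitz. Parts (i) and (ii) also follow from the assumptions of [1], after increasing $L$ if necessary. The next lemma shows that (iii) covers a wide range of objectives. Its proof is the classical Crofton averaging argument (compare [11]).

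**Lemma 1.** *Suppose that, for every $w\in\mathbb R^n$, the function $w^Tg$ has at most $\nu$ strict sign changes along the part of any line that lies in $U$. Then $f$ has turning at most $\pi\nu$ on $U$. In particular, a polynomial of degree $d\ge1$ has turning at most $\pi(d-1)$. The turning is finite whenever $g|_U$ is definable in an o-minimal structure.*

*Proof.* If $w$ is uniform on the unit sphere, then $w^Tg(z_{i-1})$ and $w^Tg(z_i)$ have opposite signs with probability $\angle(g(z_{i-1}),g(z_i))/\pi$. Summing over $i$ proves the first claim.

For a polynomial, the restriction of $w^Tg$ to a line has degree at most $d-1$. In the definable case, the sets $\{t:x+tv\in U,\ w^Tg(x+tv)>0\}$ form a definable family with parameters $(x,v,w)$. The number of connected components of the members of such a family is uniformly bounded [12], and so is the number of sign changes. ∎

The definable case includes semialgebraic functions, functions built from these with exp and log, and real analytic functions restricted to a closed ball [12].

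**Lemma 2.** *Under Assumption 1, Algorithm 1 satisfies $\|g_k\|^2\le2L\Delta$ and*

$$f_k-f_{k+1}\ge\delta Ma_k\ge\frac{\delta(1-\sigma)M^2}{L\|p_k\|^2}.\tag{7}$$

*Proof.* Part (ii) gives $f(x_k-g_k/L)\le f_k-\|g_k\|^2/(2L)$, which implies the first claim. The first inequality in (7) follows from (2) and (3). The second follows from $(1-\sigma)M\le y_k^Tp_k\le La_k\|p_k\|^2$. ∎

Fix $\omega\in(0,1]$, and call an index $i$ *sharp* if $\theta_i>\omega$. The following lemma takes over the role of the bounded level set in [5].

**Lemma 3.** *Let Assumption 1 hold and let all $\beta_i\ge0$. Suppose that $\|g_i\|\ge\epsilon>0$ for $j\le i\le k$, that $S_{j,i}\le E$ for $j\le i<k$ and some $E>0$, and that*

$$f_j-f_k\le\frac{\delta M\omega\epsilon^2}{5EL}.\tag{8}$$

*Then $(j,k]$ contains at most $2T/\omega$ sharp indices.*

*Proof.* For $j\le i\le k$, set

$$z_i=x_j+\Big(\sum_{l=j}^{i-1}a_l\Pi_{j,l}\Big)p_j.$$

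Since $\Pi_{j,l}\ge0$, these points are ordered along a line. By (5)–(8),

$$\|x_i-z_i\|\le\frac E\epsilon\sum_{l=j}^{k-1}a_l\le\frac{\omega\epsilon}{5L}.$$

Hence $z_i\in U$ and $\|g(z_i)-g_i\|\le\omega\|g_i\|/5$. It follows that $g(z_i)\ne0$ and

$$\angle(g(z_i),g_i)\le\arcsin(\omega/5)\le\omega/4.$$

Every sharp index therefore satisfies $\angle(g(z_{i-1}),g(z_i))>\omega/2$. These angles sum to at most $T$. ∎

**Property (T).** A run has Property (T), with constants $\omega\in(0,1]$, $\bar c\ge1$, an integer $m\ge1$ and $E\ge m$, if the following hold.

- (a) $0\le c_k\le\bar c$ for all $k$.
- (b) If $j\le k\le j+m$ and $(j,k]$ contains at most $2T/\omega$ sharp indices, then $S_{j,k}\le E$. If in addition $k=j+m$, then $\Pi_{j,k}\le1/4$.

Given these constants, put $\bar m=m$ if $\bar c=1$, and $\bar m=1$ otherwise. Define

$$\eta=\frac{\delta(1-\sigma)M^2\omega\bar m}{81E^2},\qquad\chi=3+m\log_2\bar c,\qquad\epsilon_k=\min_{i\le k}\|g_i\|.$$

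Divide the iterations into consecutive blocks of $m$ steps. Call the block from $x_j$ to $x_{j+m}$ *productive* if

$$f_j-f_{j+m}\ge\eta\epsilon_{j+m}^2/L.\tag{9}$$

We show that a fixed fraction of the blocks is productive, in the spirit of the counting argument of Byrd and Nocedal for BFGS [13].

**Lemma 4.** *Let Assumption 1 and Property (T) hold, and suppose that $\|g_k\|>\varepsilon$ for $k\le1+Nm$. Then at least $N/\chi$ of the first $N$ blocks are productive.*

*Proof.* Consider a block from $j$ to $k=j+m$, and put $P_i=\epsilon_k\|p_i\|$. By (5), $P_i\le\bar cP_{i-1}+1$, so

$$P_i\le\bar c^{\,i-j}(P_j+E),\qquad j\le i\le k.\tag{10}$$

If $P_j\le8E$, then $P_i\le9E$ for the first $\bar m$ steps of the block, and (7) shows that it is productive. In particular, the first block is productive, since there $P_1\le1$.

Suppose now that the block is unproductive. Then $P_j>8E$. Moreover, (8) holds with $\epsilon=\epsilon_k$, because $\eta\le\delta M\omega/(5E)$. We claim that $(j,i]$ contains at most $2T/\omega$ sharp indices for each $i\le k$. This is trivial for $i=j$. If it holds up to $i-1$, Property (T) gives $S_{j,l}\le E$ for $j\le l<i$, and Lemma 3 gives the claim for $i$. By (6) and Property (T), we obtain $P_k\le P_j/4+E$. Thus $P_k+E\le P_j/2$.

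Define $Q_i=\epsilon_i\|p_i\|+E$. We have $Q_k=P_k+E$ and $P_j+E\le Q_j$. An unproductive block therefore at least halves $Q$. By (10), any block multiplies $Q$ by at most $2\bar c^{\,m}$. Also, $Q_1\le2E$ and $Q_i\ge E$. If $v\ge1$ of the first $N$ blocks are productive, it follows that

$$N-v\le1+v(1+m\log_2\bar c).$$

Hence $N\le\chi v$. ∎

**Lemma 5.** *Under Assumption 1, each of the three classes has Property (T).*

*For class (I), one may take $\omega=\bar c=1$ and $m=E=\lfloor2T\rfloor+2$.*

*For the other two classes, one may take $m=\lceil\log_2\Gamma\rceil+2$ and $E=3\Gamma$, with the following values.*

- *Class (II): $\omega=B^{-1/2}$, $\bar c=2B$ and $\Gamma=(4B)^{2T/\omega}$.*
- *Class (III), for $0<\varepsilon<\|g_1\|$: $\omega=s^{-1/2}$, $\bar c=2BH$ and $\Gamma=H^s(4BH^{s+1})^{2T/\omega}$, where $s=4B$ and $H=\sqrt{2L\Delta}/\varepsilon$.*

*Proof.* In class (I), $c_k\le\min\{1,\theta_k^2/2\}$. Thus $S_{j,k}\le k-j$. A product of $m$ factors, at most $2T$ of them sharp, contains two factors that are at most $1/2$.

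For the other classes it suffices to prove

$$\Pi_{i,k}\le\Gamma\,2^{-(k-i)}\tag{11}$$

whenever $(i,k]$ contains at most $2T/\omega$ sharp indices. Indeed, (11) gives $S_{j,k}\le2\Gamma$ and $\Pi_{j,j+m}\le1/4$.

In class (II), $c_k\le2B$ always, and $c_k\le B\omega^2/2=1/2$ if $k$ is not sharp. This proves (11).

In class (III), put $r_k=\|g_k\|/\|g_{k-1}\|$. By Lemma 2, the ratio of any two gradient norms before termination is at most $H$, and $H>1$. Hence

$$c_k\le B\,(1-\cos\theta_k/r_k)_+\le2BH\le4BH^{s+1}\cdot r_k^s/2.$$

If $k$ is not sharp, then $\cos^s\theta_k\ge1-s\omega^2/2=1/2$. The inequality $(1-t)_+\le t^{-s}/s$, valid for $t>0$, then gives $c_k\le r_k^s/2$. The product of the $r_k^s$ over an interval telescopes and is at most $H^s$. This proves (11). ∎

**Theorem 1.** *Let Assumption 1 hold, let $\varepsilon>0$, and put $A=L\Delta/\varepsilon^2$. There is a constant $C$, depending only on $\delta,\sigma,M,B$, such that the number of iterations of Algorithm 1 is at most*

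$$\begin{cases}C(1+T)^2(1+A)&\text{in class (I)},\\ C^{1+T}(1+A)&\text{in class (II)},\\ (2+A)^{C(1+T)}&\text{in class (III)}.\end{cases}$$

*Proof.* Suppose that $\|g_k\|>\varepsilon$ for $k\le K$, and let $N=\lfloor(K-1)/m\rfloor$. Lemma 4 and (9) give $(N/\chi)\eta\varepsilon^2/L\le\Delta$. Therefore

$$K\le m(1+\chi A/\eta).$$

In class (I), this reads

$$K\le m+\frac{243\,m^2A}{\delta(1-\sigma)M^2},\qquad m=\lfloor2T\rfloor+2.$$

In the other classes, $m\le3\Gamma$ and $1/\eta=O(\Gamma^2)$. The values of $\Gamma$ and $\bar c$ in Lemma 5 give the stated bounds. ∎

For example, on quartic polynomials satisfying Assumption 1(i) and (ii), hHPR obeys the standard steepest descent bound $O(1+L\Delta/\varepsilon^2)$, with a constant that depends only on $\delta$, $\sigma$ and $\gamma$.

In classes (I) and (II), the constants of Lemma 5 do not depend on $\varepsilon$. This also yields rates for the function values, by the usual Łojasiewicz recursion (see [14]).

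**Corollary 1.** *Under Assumption 1, consider an infinite run of Algorithm 1 with $\varepsilon=0$ in class (I) or (II). Suppose that $\|g_k\|\ge\lambda(f_k-\bar f)^\vartheta$ for all $k$, where $\lambda>0$, $\bar f\le\lim f_k$ and $1/2\le\vartheta<1$. Then $f_k-\bar f$ tends to zero R-linearly if $\vartheta=1/2$, and is $O(k^{-1/(2\vartheta-1)})$ otherwise.*

*Proof.* Put $D_k=f_k-\bar f>0$. Since $D_k$ decreases, $\epsilon_k\ge\lambda D_k^\vartheta$. A productive block from $j$ to $k$ thus satisfies

$$D_j-D_k\ge(\eta\lambda^2/L)D_k^{2\vartheta}.$$

For $\vartheta=1/2$, this is a fixed contraction. For $\vartheta>1/2$, it increases $D^{1-2\vartheta}$ by at least a fixed positive amount. If $D_k\ge D_j/2$, this follows from the mean value theorem. Otherwise the increase is at least $(2^{2\vartheta-1}-1)D_1^{1-2\vartheta}$. Lemma 4 completes the proof. ∎

## 4. Worst-Case Examples

We first prescribe the iterates and gradients, and then build a function around them. The main requirement is that every line, and not only the search lines, must see little turning.

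**Lemma 6.** *Let $\rho\ge1$ and let $e$ be a unit vector. Let $g_k,p_k$ ($1\le k\le K$) and $a_k>0$ ($1\le k<K$) satisfy*

$$1\le\|g_k\|\le\rho,\quad g_k^Tp_k=-1,\quad g_{k+1}^Tp_k=0,\quad e^Tp_k\ge\tfrac12,\quad a_ke^Tp_k\ge8\rho.\tag{12}$$

*Put $x_1=0$ and $x_{k+1}=x_k+a_kp_k$. Suppose that no line meets more than $b$ of the closed balls $\mathcal B_k$ with center $x_k$ and radius $\rho$. Then there is a coercive semialgebraic $C^1$ function $f$ such that:*

- *(a) $\nabla f$ is $124$-Lipschitz, and $f$ has turning at most $\pi(6b+1)$ on $\mathbb R^n$;*
- *(b) $\nabla f(x_k)=g_k$, $f(x_k)-f(x_{k+1})\ge a_k$, and $f(x_1)-\inf f\le55(\rho^2+\sum a_k)$;*
- *(c) $x_{k+1}$ is the first local minimizer of $f$ on the ray from $x_k$ in the direction $p_k$.*

*Proof.* Put $u_k=e^Tx_k$, $u_{K+1}=u_K+8\rho$ and $\kappa_k=1/e^Tp_k\le2$. Since $u_{k+1}-u_k\ge8\rho$, the balls have disjoint projections onto $e$, ordered by index.

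Let $h$ be the continuous function that equals $3\kappa_k$ on $[u_k-2\rho,u_{k+1}-3\rho]$, equals $3\kappa_1$ to the left of these intervals, vanishes on $[u_{K+1}-2\rho,\infty)$, and is affine on the remaining intervals of length $\rho$. Then $0\le h\le6$ and $|h'|\le6$. For $0<\tau\le1$, define

$$u(x)=e^Tx-\tfrac\tau2\|x\|^2,\qquad F(x)=\int_{u(x)}^\infty h(t)\,dt,$$

$$f(x)=F(x)+\sum_{k=1}^K\Big(1-\frac{\|x-x_k\|^2}{\rho^2}\Big)_+^2\,\big(g_k-\nabla F(x_k)\big)^T(x-x_k).$$

This function is $C^1$, semialgebraic and coercive, and $\nabla f(x_k)=g_k$. We take $\tau$ small enough for the finitely many conditions below. In particular, we require $u(x_k)\ge0$ and $|u(x)-u_k|\le2\rho$ on $\mathcal B_k$. Then $F$ is a quadratic on $\mathcal B_k$, with Hessian $3\kappa_k\tau I$.

(a) We have $\nabla F=-h(u)(e-\tau x)$ and $\|e-\tau x\|^2=1-2\tau u$. Since $h'$ vanishes on $(-\infty,0]$, the gradient of $F$ is $12$-Lipschitz. Also, $\|g_k-\nabla F(x_k)\|\le7\rho$. The Hessian of the $k$th summand has norm at most $16\|g_k-\nabla F(x_k)\|/\rho\le112$, and the supports are disjoint. This gives the Lipschitz constant.

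Along a line and outside the balls, $w^T\nabla f$ is a nonnegative multiple of one affine function. Inside each ball it is a polynomial of degree at most four. Allowing two further sign changes per ball for entering and leaving, we count at most $6b+1$. Lemma 1 applies.

(b) For $k<K$,

$$\int_{u_k}^{u_{k+1}}h\ge3\kappa_k\cdot\tfrac58(u_{k+1}-u_k)=\tfrac{15}8a_k.$$

Hence $f(x_k)-f(x_{k+1})\ge a_k$ for small $\tau$. Moreover, $f\ge-7\rho^2$, and

$$f(x_1)\le\sum_{k=1}^K3\kappa_k(u_{k+1}-u_k)\le3\sum a_k+48\rho.$$

(c) The segment $[x_k,x_{k+1}]$ meets only $\mathcal B_k$ and $\mathcal B_{k+1}$. Outside them, the derivative along $p_k$ is $-h(u)(e-\tau x)^Tp_k<0$ for small $\tau$.

For a unit vector $v$, put $q=-\nabla F(x_k)^Tv$. For $|t|\le\rho$,

$$\frac d{dt}f(x_k+tv)=-q+3\kappa_k\tau t+(g_k^Tv+q)\varphi(t),\qquad\varphi(t)=\Big(1-\frac{t^2}{\rho^2}\Big)\Big(1-\frac{5t^2}{\rho^2}\Big)\le1.$$

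For the outgoing direction $v=p_k/\|p_k\|$, we have $g_k^Tv=-1/\|p_k\|$, and $q\to3/\|p_k\|$ as $\tau\to0$. For small $\tau$, the derivative is therefore at most $-1/\|p_k\|+6\tau\rho<0$.

For the incoming direction $v=p_{k-1}/\|p_{k-1}\|$, we have $g_k^Tv=0$ and $q>0$. The derivative is $-q(1-\varphi(t))+3\kappa_k\tau t$. It is negative on $[-\rho,0)$ and positive for small $t>0$. This proves (c). ∎

Call a formula for $\beta_k$ *consistent* with linear CG if it returns $\beta_k^{\rm FR}$ whenever

$$g_k^Tg_{k-1}=g_k^Td_{k-1}=0,\qquad g_{k-1}^Td_{k-1}=-\|g_{k-1}\|^2.$$

These relations hold throughout linear CG. Every formula in Section 1 is consistent.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $T\ge660$, and let $A=L\Delta/\varepsilon^2$ be sufficiently large in terms of $T$. In each case below, there are a dimension $n$, a starting point and a coercive semialgebraic function satisfying Assumption 1 with $U=\mathbb R^n$, such that method (1) with the first-local-minimizer line search needs at least*

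- *(i) $cT^2A$ iterations, for every consistent formula;*
- *(ii) $c\,2^{T/120}A$ iterations, for hHPR and WYL;*
- *(iii) $A^{T/240}$ iterations, for PRP, HS, LS, their positive parts and their absolute values,*

*to reach $\|g_k\|\le\varepsilon$. These iterations satisfy (3) with $M=1$, and the strong Wolfe–Powell conditions for all $0<\delta<\sigma<1$.*

*Proof.* We construct data satisfying (5) and (12), in which $c_k$ is the value prescribed by the formula. By Lemma 6 and induction, the method follows these data. The line search conditions follow from $f_k-f_{k+1}\ge a_k=-\alpha_kg_k^Td_k$ and $g_{k+1}^Td_k=0$.

Rescaling $x$ and $f$ preserves $A$, the turning and the relations that determine $c_k$. We may therefore take $L=124$ and $\varepsilon=1/2$. The bound on the initial gap then holds provided that

$$C_0\Big(\rho^2+\sum a_k\Big)\le A,\qquad C_0=496\cdot55.\tag{13}$$

Write $g_k=-G_kn_k$, where $G_k\ge1$ and $n_k$ is a unit vector. We always choose $n_k\perp p_{k-1}$. Then

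$$p_k=c_kp_{k-1}+n_k/G_k,\qquad g_k^Tp_k=-1.$$

A vector is called *fresh* if it is a unit vector orthogonal to all vectors introduced before it.

**Proof of (i).** Let $N=\lfloor T/330\rfloor\ge2$, $\rho=1$ and $G_k\equiv1$. We shall also have $n_k\perp n_{k-1}$, so every consistent formula gives $c_k=1$.

For $k\le k_0=N^4+1$, let $n_k=e_k$ be fresh. This opening phase follows the staircase that linear CG traces in [15, Proposition 4.1]. Put

$$e_*=(e_2+\dots+e_{k_0})/N^2,\qquad e=(e_1+e_*)/\sqrt2.$$

Next perform $J$ rounds of $4N$ indices each. At the start of round $j$, introduce a fresh vector $w_j$. At the odd positions of the round, let $n_k$ be fresh. At the even positions, put $\xi=e_*^Tp_{k-1}$, $\zeta=w_j^Tp_{k-1}$ and

$$n_k=\pm\tfrac12\big(w_j-(\zeta/\xi)e_*\big)+\lambda_k\tilde n_k.$$

Here $\tilde n_k$ is fresh and $\lambda_k$ makes $\|n_k\|=1$. The sign is positive at the first $N$ even positions and negative at the last $N$. Both orthogonality requirements hold.

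In each round, $\zeta$ moves from $0$ to $N/2$ and back to $0$ in steps of $1/2$. The increment of $(\xi,\zeta)$ is orthogonal to $(\xi,\zeta)$, so $\xi^2+\zeta^2\ge N^4$ throughout. By induction, $\xi$ changes by at most $1/2$ per step and satisfies $\xi\ge N^2/2\ge\zeta$. Thus $\lambda_k$ exists.

Take $a_k=12$ for $k<k_0$, and $a_k=24/N^2$ afterwards. Since $e_1^Tp_k=1$ for all $k$, the conditions (12) hold.

Suppose that a line meets $\mathcal B_i,\mathcal B_k,\mathcal B_l$ with $i<k<l$. It meets them in this order, so

$$\|x_k-(1-t)x_i-tx_l\|\le2$$

for some $t\in[0,1]$. This is impossible if there are two linear functionals of norm at most $\sqrt2$ whose values at $(x_i,x_k,x_l)$ are $(0,D,D)$ and $(0,0,D)$, with $D\ge12$. Indeed, they would give $(1-t)D\le2\sqrt2$ and $tD\le2\sqrt2$.

In the opening phase, $x_k=12\sum_{i<k}(k-i)e_i$, and $e_{k-1}-e_k$ and $e_{l-1}$ are such functionals. Hence a line meets at most two balls of this phase.

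The sum of $w_j^Tp_k$ over round $j$ is $N^2$. Thus $w_j^Tx_k$ equals $0$ before round $j$ and $24$ after it. A line therefore cannot meet balls from three pairwise nonadjacent rounds, and so it meets balls from at most four rounds. We may take $b=16N+2$, for which $\pi(6b+1)\le330N\le T$.

Finally, $\sum a_k=12N^4+96J/N$. For large $A$, condition (13) allows $J=\lfloor NA/(192C_0)\rfloor$. The run has at least $4NJ\ge cT^2A$ steps.

**Proof of (ii) and (iii).** Let $N=\lfloor T/100\rfloor$, so that $N\ge6$ and $N\ge T/120$. We use $G_k\in\{1,\rho\}$ and

$$c_{k+1}=1-\frac{G_k}{G_{k+1}}\,n_{k+1}^Tn_k.\tag{14}$$

This is the common value for PRP, HS and LS, and it will always be positive. If $\rho=1$, it is also the value for WYL and hHPR.

*Step 1: three moves.* Put $P_k=\|p_k\|$ and $v_k=p_k/P_k$. For $k\ge2$, let $\psi_k\in(0,\pi/2)$ be the angle between $v_{k-1}$ and $v_k$. Then

$$\sin\psi_k=\frac1{G_kP_k},\qquad\cot\psi_k=c_kG_kP_{k-1}.$$

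The unit vector $\hat n_k=n_k\cos\psi_k-v_{k-1}\sin\psi_k$ is orthogonal to $p_k$, and $\hat n_k^Tn_k=\cos\psi_k$.

A *turn* takes $n_{k+1}$ fresh and $G_{k+1}=1$. It gives $c_{k+1}=1$ and $\tan\psi_{k+1}=1/P_k$.

A *reversal* takes $n_{k+1}=-\hat n_k$. It rotates the direction back within the plane of the preceding rotation. By (14),

$$c_{k+1}\ge1,\qquad\cot\psi_{k+1}=\cot\psi_k+G_{k+1}P_k.\tag{15}$$

Thus $\psi_{k+1}<\psi_k$. If $G_k=1$, then $\psi_{k+1}\le\psi_k/2$, because $\cot\psi+1/\sin\psi=\cot(\psi/2)$. Two reversals with $(G_{k+1},G_{k+2})=(\rho,1)$ give

$$P_{k+2}\ge\cot\psi_{k+2}\ge P_{k+1}+\rho P_k\ge(1+\rho)P_k.\tag{16}$$

For $\rho=1$, repeated reversals produce the alternating, halving angles of the orbit in [7].

A *drop* starts from $G_k=1$ and takes $G_{k+1}=1$ and $n_{k+1}=t\hat n_k+\sqrt{1-t^2}\,\tilde n$, with $\tilde n$ fresh and $t\in[0,1]$. Then $c_{k+1}=1-t\cos\psi_k>0$ and $P_{k+1}^2=1+c_{k+1}^2P_k^2$. For $t=0$ we have $c_{k+1}=1$. For $t=1$ we have $c_{k+1}\le\sin^2\psi_k=P_k^{-2}$. Hence $P_{k+1}$ can be given any value in $[\sqrt2,P_k]$.

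*Step 2: the rounds.* Put $R_j=32^j$. We perform rounds $j=0,\dots,J-1$, each with $2N+2$ indices.

- The first index has $P_k=R_j$. In round $0$ it is the start $n_1=p_1=e$, $G_1=1$. In later rounds it is a drop.
- The second index is a turn, with fresh vector $w_j$.
- The remaining indices are $N$ pairs of reversals as in (16).

Round $j$ ends with $P_k\ge(1+\rho)^NR_j\ge R_{j+1}$, so the next drop is possible.

From its second index on, the directions of round $j$ are obtained by rotating its first direction towards $w_j$. By (15), the rotation angles are alternating sums of decreasing terms, and they lie in $[\phi_j/2,\phi_j]$ with $\phi_j=\arctan(1/R_j)$. At these indices,

$$\frac1{2\sqrt2R_j}\le w_j^Tv_k\le\frac1{R_j}.\tag{17}$$

For $j\ge1$, every direction of round $j$ lies within angle $\arcsin(1/R_j)+\phi_j\le3/R_j$ of the last direction of round $j-1$. Consequently, for $j\ge0$, all directions after round $j$ lie within $3/(31R_j)$ of its last direction. It follows that

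$$w_j^Tv_k=0\ \text{ before the turn of round }j,\qquad w_j^Tv_k\ge\frac1{4R_j}\ \text{ from that turn on}.\tag{18}$$

Also, $\angle(e,v_k)\le\pi/4+3/31<\pi/3$, so $e^Tv_k\ge1/2$.

Give the step from the last index of round $j$ the length $\ell_j=100N\rho R_{j+1}$, for $j<J-1$. Give every other step the length $16\rho$. Since $P_k\ge1$, the conditions (12) hold.

*Step 3: no line meets balls from three rounds.* Suppose that $z,z',z''$ are collinear and lie in balls from rounds $i<j<l$. We compute the slope of $w_j^Tx$ with respect to $e^Tx$ along this line in two ways.

The centers in round $i$ have $w_j^Tx=0$. By (17), those in round $j$ have $0\le w_j^Tx\le32N\rho/R_j\le N\rho$. Therefore

$$\frac{w_j^T(z'-z)}{e^T(z'-z)}\le\frac{N\rho+2\rho}{\ell_{j-1}/2-2\rho}\le\frac{8N\rho}{\ell_{j-1}}=\frac2{25R_j}.$$

Let $D\ge\ell_j$ be the length of the polygon of iterates between the centers of the balls containing $z'$ and $z''$. At most one of its steps precedes the turn of round $j$. By (18),

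$$\frac{w_j^T(z''-z')}{e^T(z''-z')}\ge\frac{(D-16\rho)/(4R_j)-2\rho}{D+2\rho}\ge\frac1{10R_j}.$$

These two estimates contradict each other. We may thus take $b=4N+4$, for which $\pi(6b+1)\le100N\le T$.

*Step 4: the count.* The number $a_k$ is the step length divided by $P_k$. By (15) and (16), the sum of $1/P_k$ over round $j$ is at most $5/R_j$. Hence all the steps of length $16\rho$ together contribute at most $83\rho$ to $\sum a_k$. Each of the $J-1$ long steps contributes at most $3200N\rho(1+\rho)^{-N}$.

For a suitable absolute constant $C_1$, condition (13) therefore follows from

$$C_1\big(\rho^2+(J-1)N\rho(1+\rho)^{-N}\big)\le A.$$

If $A\ge2C_1\rho^2$, the largest admissible $J$ satisfies

$$(2N+2)J-1\ge2NJ\ge\frac{A(1+\rho)^N}{C_1\rho}.\tag{19}$$

The left side is the number of steps in the run. Taking $\rho=1$ proves (ii). Taking $\rho=\sqrt{A/(2C_1)}$ makes the right side of (19) at least $2\rho^{N+1}$. For large $A$, this exceeds $A^{N/2}\ge A^{T/240}$, which proves (iii). ∎

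**Remark 1.** In the example for (iii), $g_k^Td_{k-1}=0$ and $\beta_k^{\rm HS}>0$ throughout. The same lower bound therefore holds for every formula that reduces to HS in this situation. This includes the Dai–Liao and Hager–Zhang formulas (see [2]).

**Remark 2.** The parameter $\min\{\beta_k^{\rm hHPR},\beta_k^{\rm FR}\}$ is consistent, belongs to class (I), and satisfies (3) for every line search. This one additional comparison reduces the worst case of the hybrid from $e^{\Theta(T)}A$ to $\Theta(T^2A)$, the best order available to a consistent formula.

**Remark 3.** These are worst-case statements, and the constants have not been optimized. In Theorem 2, the function, its dimension and the diameter of its level set depend on $\varepsilon$. The theorem does not exclude better bounds for PRP+ in which that diameter is allowed to appear.
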